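# Minimax Estimation in the Sparse Popularity Adjusted Block Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study estimation of the connection probabilities of a network on $n$ nodes that follows the Popularity Adjusted Block Model with $K$ communities and $s$ nonzero popularity parameters. Noroozi, Pensky and Rimal (2021) bounded the squared Frobenius error by a multiple of $s\ln(nKe/s)+n\ln K$. We reduce this to $\rho\,(s+n\ln K)$, where $\rho$ is the largest connection probability, with an estimator that knows none of $K$, $s$ and $\rho$. Thus, locating the zeros costs no logarithmic factor. The bound follows from a Hellinger oracle inequality that holds for every probability matrix. We find the minimax rate for all values of $(n,K,s,\rho)$ and show that our estimator attains it. When $\rho\to0$ and $n\ln(eK)\ll s\ll\rho n^2$, we show that the minimax risk equals $(2+o(1))\rho s$.

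## 1. Introduction

### 1.1 Block Models

Block models describe a large network through a partition of its nodes into communities $\mathcal N_1,\dots,\mathcal N_K$. We observe a symmetric adjacency matrix $A$ with independent entries

$$A_{ij}\sim\text{Bernoulli}(P_{ij}),\qquad 1\le i\le j\le n. \tag{1}$$

Networks without loops are treated in Remark 1. The partition is encoded by the clustering matrix $Z\in\{0,1\}^{n\times K}$, where $Z_{ik}=1$ exactly when $i\in\mathcal N_k$.

In the Stochastic Block Model (SBM), $P$ is constant on each block $\mathcal N_k\times\mathcal N_l$. The degree corrected model adds one parameter per node. The Popularity Adjusted Block Model (PABM) of Sengupta and Chen (2018) gives each node a separate popularity in each community:

$$P_{ij}=\Lambda_{il}\Lambda_{jk},\qquad i\in\mathcal N_k,\ j\in\mathcal N_l,\qquad \Lambda\in[0,1]^{n\times K}. \tag{2}$$

Every block of $P$ then has rank at most one.

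### 1.2 Sparsity and the Estimation Error

A PABM can be sparse in two ways. All probabilities may be bounded by a small number $\rho$. Alternatively, the support $J$ of $\Lambda$ may have size $s\ll nK$, which is called structural sparsity.

Structural sparsity was studied by Noroozi, Pensky and Rimal (2021), hereafter NPR. Their main result (Theorem 1) bounds the squared Frobenius error of a penalized least squares estimator by a multiple of

$$s\ln(nKe/s)+n\ln K+\ln n. \tag{3}$$

They attribute the first term to finding and estimating the nonzero entries of $\Lambda$. The bound does not decrease with $\rho$.

For the PABM without structural zeros, Noroozi, Rimal and Pensky (2021) obtained the bound $\rho nK+K^2+n\ln K$. It requires a known $K$ and lower bounds on $\rho$ and on the community sizes. Later work on the PABM has mostly concerned clustering (e.g., Koo, Tang and Trosset, 2023; Dreveton et al., 2025). For the SBM, the minimax rate is $\min\{\rho(K^2+n\ln K),\rho^2n^2\}$ (Gao, Lu and Zhou, 2015; Gao et al., 2016; Klopp, Tsybakov and Verzelen, 2017). We know of no such result for the structurally sparse PABM, and of no improvement of (3).

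We replace (3) by $\rho(s+n\ln K)$, which gains the factor $\rho$ and a further factor as large as $\ln K$. The logarithm disappears because a Bernoulli variable with mean zero carries no noise. Once the partition is correct, the data never point to a parameter outside $J$, so it suffices to search over partitions. We also find the minimax rate in every regime and, for sparse networks, the exact constant.

Several of our tools are borrowed. The estimator for a fixed partition is that of Sengupta and Chen (2018). Cross-validation over node pairs appears in Gao et al. (2016) and Li, Levina and Zhu (2020). Our selection rule adapts the robust tests of Birgé (2006), Baraud (2011) and Baraud and Birgé (2018). Like the estimator of NPR, ours search over all partitions, and we make no claim of computational efficiency.

Section 2 constructs the estimator. Section 3.1 states the oracle inequality, Section 3.2 the minimax rates, and Section 3.3 the exact constant. The proofs are in Appendix A.

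## 2. Estimation in the Sparse PABM

### 2.1 Notation

The letters $C,c$ denote positive absolute constants, and $a\asymp b$ means $cb\le a\le Cb$. We put $a\wedge b=\min(a,b)$, taken entrywise for arrays, and $0/0=0$. For a nonnegative array $B$, $\|B\|_0$ is the number of nonzero entries and $\|B\|_1$ is the sum of the entries. For a vector $x$ and an index set $U$, $x(U)=\sum_{i\in U}x_i$. True quantities carry a star, and $\rho_*=\max P_*$.

Let $\mathcal M_{n,K}$ be the set of $n\times K$ clustering matrices, with empty communities allowed, and let $\mathcal M_n=\bigcup_{K\le n}\mathcal M_{n,K}$. Let $\mathcal Q(Z)$ be the set of symmetric nonnegative matrices whose blocks under $Z$ all have rank at most one.

For nonnegative arrays of the same shape, the Hellinger distance $h$ is given by

$$h^2(B,B')=\sum_{i,j}\Big(\sqrt{B_{ij}}-\sqrt{B'_{ij}}\Big)^2 .$$

It is a metric, and

$$h(BZ,B'Z)\le h(B,B'),\qquad \|B-B'\|_F^2\le2(\max B+\max B')\,h^2(B,B'). \tag{4}$$

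The first inequality is Cauchy–Schwarz. The second follows from $x-y=(\sqrt x-\sqrt y)(\sqrt x+\sqrt y)$.

### 2.2 The Effective Support of the Probability Matrix

The entry $(PZ)_{il}$ is the expected number of edges from node $i$ to community $l$. We call

$$S(P,Z)=\sum_{i,l}\,1\wedge(PZ)_{il}$$

the *effective support size*. Under (2) one has $S(P,Z)\le|J|$. Small popularities are counted only fractionally, so $S(P,Z)$ can be small even if $\Lambda$ has no zeros.

Let $V(B)$ be the set of nonzero rows of $B$. With $v=|V(B)|$ and $v_k=|V(B)\cap\mathcal N_k|$, define

$$\operatorname{Ent}(B,Z)=\sum_k v_k\ln(v/v_k)\le v\ln K .$$

This is nondecreasing in each $v_k$. Hence $\operatorname{Ent}(B,Z)\le\operatorname{Ent}(P_*,Z)$ whenever $V(B)\subseteq V(P_*)$.

For a symmetric nonnegative $B$, put

$$[\Pi_Z(B)]_{ij}=\frac{(BZ)_{il}\,(BZ)_{jk}}{(Z^TBZ)_{kl}},\qquad i\in\mathcal N_k,\ j\in\mathcal N_l .$$

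Then $\Pi_Z(A)$ is the estimator of Sengupta and Chen. The map $\Pi_Z$ is homogeneous of degree one, preserves $\|\cdot\|_1$, and fixes every $Q\in\mathcal Q(Z)$. The next lemma shows that it adapts to the support without being told where the support is.

**Lemma 1.** *Let $\gamma\in\{1/2,1\}$, and let $B$ follow (1) with $P=\gamma P_*$. For fixed $Z\in\mathcal M_n$, $Q\in\mathcal Q(Z)$ and $t>0$, with probability at least $1-e^{-t}$,*

$$h^2(\gamma^{-1}\Pi_Z(B),P_*)+\|BZ\|_0\le18\,h^2(P_*,Q)+40\,S(P_*,Z)+32\,t .$$

### 2.3 Selection and Truncation

Let $X$ be a vector of independent Bernoulli variables with mean $p$. Let $\{q_\alpha\}$ be a finite family of fixed nonnegative vectors, with weights $\Delta_\alpha\ge1$ such that $\sum_\alpha e^{-\Delta_\alpha}\le1$. Define

$$T(q,q')=\sum_i\frac{\sqrt{q_i'}-\sqrt{q_i}}{\sqrt{q_i'}+\sqrt{q_i}}\left[X_i-\frac{\big(\sqrt{q_i}+\sqrt{q_i'}\big)^2}{4}\right]$$

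and select

$$\hat\alpha\in\operatorname*{argmin}_\alpha\Big\{\max_{\alpha'}\big[T(q_\alpha,q_{\alpha'})-16\Delta_{\alpha'}\big]+32\Delta_\alpha\Big\}. \tag{5}$$

Next, we cut down the large entries of $q_{\hat\alpha}$ that the data do not support. Let $U_\alpha(\tau)=\{i:q_{\alpha,i}>\tau\}$, and let $\tilde\tau$ be the smallest $\tau\ge0$ such that

$$X(U)\le\tfrac14\,q_{\hat\alpha}(U)+4\Delta_{\hat\alpha}\qquad\text{for }U=U_{\hat\alpha}(\tau). \tag{6}$$

The output of the rule is $\tilde q=q_{\hat\alpha}\wedge\tilde\tau\wedge1$.

**Lemma 2.** *For any fixed $\alpha_0$ and $t>0$, with probability at least $1-2e^{-t}$,*

$$h^2(\tilde q,p)\le C\,[\,h^2(q_{\alpha_0},p)+\Delta_{\alpha_0}+t\,].$$

*Moreover, if $\rho>0$, $\max p\le\rho$ and $y\ge e^4$, then $\mathbb P(\tilde\tau>y\rho)\le y^{-3\min_\alpha\Delta_\alpha}$.*

### 2.4 The Estimation Procedure

**Step 1.** Assign each pair $i\le j$ to a fold $E_1$ or $E_2$ by an independent fair coin. For $f=1,2$, let $B_f$ be $A$ with the entries in $E_f$, and their mirror images, set to zero.

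**Step 2.** For $f=1,2$, apply the rule of Section 2.3 to $X=(A_{ij})_{(i,j)\in E_f}$, with candidates and weights

$$q_Z=2\,\Pi_Z(B_f)\big|_{E_f},\qquad \Delta_Z=\operatorname{Ent}(B_f,Z)+|V(B_f)| .$$

Both depend on $Z$ only through the partition it induces on $V(B_f)$, and we list each such partition once. If $B_f=0$, the output is zero. The two outputs together define a symmetric matrix $\tilde P$. Put $\hat\tau=\max\tilde P$.

**Step 3.** With $\operatorname{Pen}(Z)=\|AZ\|_0+\operatorname{Ent}(A,Z)$, set

$$\hat Z\in\operatorname*{argmin}_{Z\in\mathcal M_n}\big\{h^2(\Pi_Z(A),\tilde P)+\operatorname{Pen}(Z)\big\},\qquad \hat P=\Pi_{\hat Z}(A)\wedge\hat\tau . \tag{7}$$

The weights in Step 2 are admissible. Indeed, $v=|V(B_f)|\ge1$ has $2^{v-1}$ ordered decompositions into positive parts $v_k$. Each corresponds to $v!/\prod_k v_k!\le\prod_k(v/v_k)^{v_k}$ ordered partitions. Hence $\sum e^{-\Delta_Z}\le2^{v-1}e^{-v}\le1$.

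## 3. The Errors of Estimation

### 3.1 The Oracle Inequality

Define

$$\mathcal R_*=\min_{Z\in\mathcal M_n}\ \min_{Q\in\mathcal Q(Z)}\big\{h^2(P_*,Q)+S(P_*,Z)+\operatorname{Ent}(P_*,Z)\big\},\qquad \nu_*=\sum_i\Big(1\wedge\sum_j(P_*)_{ij}\Big).$$

Note that $\nu_*=n$ if every expected degree is at least one.

**Theorem 1.** *Let $P_*\in[0,1]^{n\times n}$ be any symmetric matrix, and let $\hat P$ be given by (7). Then, for every $t>0$,*

$$\mathbb P\big\{h^2(\hat P,P_*)+\operatorname{Pen}(\hat Z)\le C(\mathcal R_*+t)\big\}\ge1-7e^{-t}, \tag{8}$$

$$\mathbb P\big\{\|\hat P-P_*\|_F^2\le C\rho_*\mathcal R_*\big\}\ge1-9e^{-\nu_*/6}, \tag{9}$$

$$\mathbb E\,h^2(\hat P,P_*)\le C\mathcal R_*,\qquad \mathbb E\|\hat P-P_*\|_F^2\le C\rho_*\mathcal R_* . \tag{10}$$

*In particular, if $P_*$ follows (2) with $K_*$ communities and support $J_*$, then $\mathcal R_*\le|J_*|+n\ln K_*$ and*

$$\mathbb E\|\hat P-P_*\|_F^2\le C\rho_*\big(|J_*|+n\ln K_*\big).$$

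Both penalties of NPR are at least of the order $|J_*|+n\ln K_*$, and $\|\hat P-P_*\|_F^2\le4h^2(\hat P,P_*)$. Thus (8) gives a bound at least as good as theirs, up to constants, for every $P_*$ and at every confidence level. There is a gain even in dense networks: if $|J_*|\asymp n\ln K_*$, the bound drops from $n\ln^2K_*$ in (3) to $n\ln K_*$.

The following example shows that this gain does not come from a sharper analysis alone.

**Example 1.** Index $K_*=2^d$ communities of size $a$ by the vertices of the cube $\{0,1\}^d$. Let $\Lambda_{il}=1$ if $l$ is adjacent to the community of $i$, and $\Lambda_{il}=0$ otherwise. Then $n=a2^d$ and $|J_*|=nd$. Consider the estimator of NPR with their non-separable penalty

$$\beta_1|J|\ln(nKe/|J|)+\beta_2(n\ln K+3\ln n),$$

for any fixed $\beta_1,\beta_2>0$. If $a=\lfloor\beta_1d/20\rfloor$ and $d\to\infty$, its squared Frobenius error is of order $n\ln^2n$, as shown in Appendix A.5. By Theorem 1, the risk of $\hat P$ is $O(n\ln n)$.

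**Remark 1 (Networks without loops).** Without loops, $A$ has mean $P^\circ$, which is $P_*$ with its diagonal set to zero. For every $Z$,

$$h^2(P^\circ,P_*)=\operatorname{Tr}P_*\le S(P_*,Z).$$

So the oracle quantity of $P^\circ$ is at most $3\mathcal R_*$, and (8) and (10) remain true with a larger $C$.

**Remark 2 (Clustering).** Suppose $P_*$ follows (2) with known $K_*$. Let $G_B(Z)$ be the squared Frobenius distance from $B$ to the matrices whose $Z$-blocks have rank at most one. If $\tilde Z$ minimizes $G_{\hat P}$ over $\mathcal M_{n,K_*}$, the triangle inequality gives $G_{P_*}(\tilde Z)\le4\|\hat P-P_*\|_F^2$. On the event in (9), $\tilde Z$ therefore avoids every $Z$ with $G_{P_*}(Z)>C\rho_*(|J_*|+n\ln K_*)$. Theorem 2 of NPR requires a gap of at least the order (3).

### 3.2 The Minimax Rates

Let $1\le K\le n$ and $1\le s\le nK$ be integers, and let $0<\rho\le1$. Denote by $\mathcal P=\mathcal P(n,K,s,\rho)$ the set of matrices (2) with $Z\in\mathcal M_{n,K}$, $\|\Lambda\|_0\le s$ and $\max P\le\rho$. Put

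$$m=n\wedge s,\qquad \psi=(s\wedge\rho m^2)+m\ln\big(K\wedge(1+\rho m)\big).$$

The infima below run over all estimators, including randomized ones.

**Theorem 2.** *(a) For all $n,K,s,\rho$ as above,*

$$\inf_{\bar P}\sup_{P\in\mathcal P}\mathbb E\,h^2(\bar P,P)\asymp\psi,\qquad \inf_{\bar P}\sup_{P\in\mathcal P}\mathbb E\|\bar P-P\|_F^2\asymp\rho\,\psi .$$

*The estimator (7) attains both rates.*

*(b) Let $P_*$ be generated through (2) by any $(Z_*,\Lambda_*)$. Let $\mathcal U$ consist of the matrices generated by $(Z_*,\Lambda)$ with $\Lambda_*/4\le\Lambda\le\Lambda_*$ entrywise. Then*

$$\inf_{\bar P}\sup_{P\in\mathcal U}\mathbb E\,h^2(\bar P,P)\ge c\,S(P_*,Z_*).$$

The first term of $\psi$ is the cost of estimating the nonzero popularities. The second is the cost of clustering, and it stops growing once $K$ exceeds the largest possible expected degree $\rho m$. For the ordinary PABM, $s=nK$ and the Frobenius rate is $\min(\rho nK,\rho^2n^2)$.

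In part (b), the partition and the support are known. By Theorem 1, the Hellinger risk of $\hat P$ over $\mathcal U$ is at most $C[S(P_*,Z_*)+n\ln K_*]$. So $\hat P$ is locally minimax, up to a constant, at every PABM with $S(P_*,Z_*)\ge n\ln K_*$.

### 3.3 The Exact Constant

In sparse networks, the unknown support does not affect even the leading constant.

**Theorem 3.** *(a) For every $\varepsilon>0$, there are constants $\rho_\varepsilon,C_\varepsilon>0$ and an estimator $\check P$, depending only on $\varepsilon$, such that, for all $n$, $K$, $s$ and $\rho\in[1/n,\rho_\varepsilon]$,*

$$\sup_{P\in\mathcal P}\mathbb E\|\check P-P\|_F^2\le(2+\varepsilon)\rho s+C_\varepsilon\,\rho\,n\ln(eK).$$

*(b) If $\rho\to0$, $n\ln(eK)/s\to0$ and $s/(\rho n^2)\to0$, then*

$$\inf_{\bar P}\sup_{P\in\mathcal P}\mathbb E\|\bar P-P\|_F^2=(2+o(1))\,\rho s .$$

The estimator $\check P$ shrinks each block of $\Pi_Z$ and is constructed in Appendix A.3. We do not determine the constant when $\rho$ stays bounded away from zero.

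## Appendix A

We repeatedly use the following bound. If $X$ has independent Bernoulli coordinates with mean $p$, and $|y_i|\le1$ for all $i$, then

$$\mathbb E\,e^{\langle X-p,\,y\rangle}\le\exp\Big(\sum_ip_i(e^{y_i}-1-y_i)\Big)\le\exp\Big(\sum_ip_iy_i^2\Big). \tag{A.1}$$

### A.1 Proof of Theorem 1

**Overview.** Lemma 1 is needed only at the oracle partition. Lemma 2 then shows that the selected candidate is nearly as good, so no union bound over supports occurs. Finally, we bound $\hat\tau$ and pass to the Frobenius norm through (4).

**Proof.** We may assume $P_*\ne0$. Let $(Z_0,Q_0)$ attain $\mathcal R_*$.

*The Hellinger bound.* Each $B_f$ follows (1) with mean $P_*/2$. Apply Lemma 1 to $B_1$, $B_2$ and $A$, and note that $|V(B_f)|\le\|B_fZ_0\|_0$ and $V(B_f)\subseteq V(A)\subseteq V(P_*)$. With probability at least $1-3e^{-t}$, for $f=1,2$,

$$h^2(2\Pi_{Z_0}(B_f),P_*)+\Delta_{Z_0}\le C(\mathcal R_*+t),\qquad h^2(\Pi_{Z_0}(A),P_*)+\operatorname{Pen}(Z_0)\le C(\mathcal R_*+t).$$

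Given the folds and $B_f$, the candidates are fixed, while the entries of $A$ in $E_f$ are independent and keep their original means. So Lemma 2 applies conditionally. If $B_f=0$, the output already equals $q_{Z_0}$. Summing over the folds, and excluding a further event of probability at most $4e^{-t}$, we get $h^2(\tilde P,P_*)\le C(\mathcal R_*+t)$.

Since $\tilde P\le\hat\tau$, truncation at $\hat\tau$ does not increase the distance to $\tilde P$. By (7),

$$h^2(\hat P,\tilde P)+\operatorname{Pen}(\hat Z)\le2h^2(\Pi_{Z_0}(A),P_*)+2h^2(\tilde P,P_*)+\operatorname{Pen}(Z_0).$$

The triangle inequality now gives (8).

*The truncation level.* Let $\tau_f$ be the level $\tilde\tau$ on fold $f$, with $\tau_f=0$ if $B_f=0$. Then $\hat\tau\le\max(\tau_1,\tau_2)$. By Lemma 2, for $y\ge e^4$, the conditional probability of $\{\tau_f>y\rho_*\}$ is at most $y^{-3|V(B_f)|}$. Integration yields

$$\mathbb E\hat\tau^2\le C\rho_*^2\,\mathbb P(A\ne0). \tag{A.2}$$

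Let $d_i=\sum_j(P_*)_{ij}$ and $\pi_i=\mathbb P(i\in V(B_f))$. Then $\pi_i\ge1-e^{-d_i/2}\ge(1-e^{-1/2})(1\wedge d_i)$. Each edge affects at most two nodes, so Lemma 3 gives

$$\mathbb P(\tau_f>e^4\rho_*)\le\mathbb E\,e^{-12|V(B_f)|}\le\prod_i\big[1-(1-e^{-24})\pi_i\big]^{1/2}\le e^{-\nu_*/6}.$$

Since $x\mapsto1\wedge x$ is subadditive, $\nu_*\le S(P_*,Z_0)\le\mathcal R_*$. Hence (9) follows from (4) and from (8) with $t=\nu_*$.

*The bounds in expectation.* Write $h=h(\hat P,P_*)$. By (4),

$$\mathbb E\|\hat P-P_*\|_F^2\le2\rho_*\mathbb Eh^2+2\big(\mathbb E\hat\tau^2\;\mathbb Eh^4\big)^{1/2}.$$

If $\mathcal R_*\ge1$, integrating (8) gives $\mathbb Eh^2\le C\mathcal R_*$ and $\mathbb Eh^4\le C\mathcal R_*^2$. With (A.2), this proves (10).

If $\mathcal R_*<1$, all entries of $P_*Z_0$ are below one, so $\|P_*\|_1=S(P_*,Z_0)\le\mathcal R_*$. Moreover,

$$h^2\le\|\hat P\|_1+\|P_*\|_1\le\|A\|_1+\|P_*\|_1,\qquad \operatorname{Var}\|A\|_1\le2\|P_*\|_1 .$$

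Thus $\mathbb Eh^2$, $\mathbb Eh^4$ and $\mathbb P(A\ne0)$ are all at most $C\mathcal R_*$, and (10) follows again. ∎

### A.2 Proof of Theorem 2

*The upper bounds.* Let $P_*\in\mathcal P$. It has at most $m$ nonzero rows. We bound $\mathcal R_*$ in three ways.

1. One community and $Q=0$ give $\mathcal R_*\le2\|P_*\|_1\le2\rho m^2$.
2. The true partition and $Q=P_*$ give $\mathcal R_*\le s+m\ln K$.
3. Let $s_k$ be the number of nonzero entries in column $k$ of $\Lambda_*$. Call community $k$ minor if $s_k\le s/(\rho m)$. At most $\rho m$ communities are not minor. A node of $\mathcal N_k$ has expected degree at most $\rho s_k$, so the rows of the minor communities sum to at most $s$. Merge the minor communities into one, and let $Q$ be $P_*$ with their rows and columns set to zero. Then $h^2(P_*,Q)\le2s$, and merging does not increase $S$. Hence $\mathcal R_*\le3s+m\ln(1+\rho m)$.

Together these give $\mathcal R_*\le3\psi$, and Theorem 1 applies.

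*Part (b).* Let $D=P_*Z_*$ and $\epsilon_{il}=\frac14(1\wedge D_{il}^{-1/2})$, so that $\epsilon_{il}^2D_{il}=(1\wedge D_{il})/16$. For a binary array $\omega$, let $P_\omega$ be generated by $Z_*$ and

$$\Lambda_{il}=\tfrac12(\Lambda_*)_{il}(1-\epsilon_{il}\omega_{il})^2 .$$

Then $P_\omega\in\mathcal U$ and $\max P_\omega\le1/4$.

Flipping $\omega_{il}$ changes only the entries in $G_{il}=\{i\}\times\mathcal N_l$ and their mirror images. The square root of each such entry, diagonal or not, changes by between $\frac38\epsilon_{il}\sqrt{(P_*)_{ij}}$ and $\epsilon_{il}\sqrt{(P_*)_{ij}}$. So the squared Hellinger distance of the flip is at most $1/8$, and its part on $G_{il}$ is at least $c(1\wedge D_{il})$. The sets $G_{il}$ are disjoint, and Lemma 4 proves (b).

If all nonzero entries of $P_*$ equal $\rho$, those of $P_\omega$ are at least $\rho/16$. In that case, Lemma 4 also bounds the Frobenius risk below by $c\rho\,S(P_*,Z_*)$.

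*The first term of $\psi$.* Let $K_1=\lfloor s/m\rfloor$, so that $1\le K_1\le K\wedge m$. Split $m$ nodes into $K_1$ communities, each of size at least $m/(2K_1)$. Put $(\Lambda_*)_{il}=\sqrt\rho$ for these nodes and $l\le K_1$, and zero elsewhere. Then $\mathcal U\subseteq\mathcal P$ and

$$S(P_*,Z_*)\ge mK_1\wedge\frac{\rho m^2}{2}\ge\frac12(s\wedge\rho m^2).$$

The preceding step gives the first term for both losses.

*The second term of $\psi$.* Let $\kappa=K\wedge(1+\rho m)$. If $\kappa\le2^{10}$, then $m\ln\kappa\le7(s\wedge\rho m^2)$, and we are done.

Otherwise, as in Gao, Lu and Zhou (2015), we fix the labels of some nodes and vary the rest. Put $b=\lfloor\frac12\log_2(\kappa/8)\rfloor\ge\frac14\log_2\kappa$ and $g=\lceil1/\rho\rceil\le2/\rho$. Since $\kappa\le2\rho m$,

$$2^b+1\le K,\qquad bg2^b\le4^b/\rho\le m/4 .$$

Choose disjoint sets of nodes $I,H_1,\dots,H_b$ with $|I|=\lfloor m/2\rfloor$ and $|H_a|=g$. Give each $i\in I$ a community label $\omega_i\in\{0,1\}^b$, and put all other nodes in one more community, labelled $\circ$. Set

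$$\Lambda_{i\circ}=1\quad(i\in I),\qquad \Lambda_{ju}=\rho u_a/8\quad(j\in H_a,\ u\in\{0,1\}^b),$$

and let all other entries be zero. Then $\|\Lambda\|_0\le m\le s$, so $P_\omega\in\mathcal P$.

The matrix $P_\omega$ equals $\rho\omega_{ia}/8$ on $G_{ia}=\{i\}\times H_a$ and its mirror image, and vanishes elsewhere. Flipping $\omega_{ia}$ gives a squared Hellinger distance of $g\rho/4\le1/2$. On $G_{ia}$, the squared Hellinger and Frobenius distances are at least $1/8$ and $\rho/64$, respectively. Lemma 4 yields the lower bounds $cm\ln\kappa$ and $c\rho m\ln\kappa$. ∎

### A.3 Proof of Theorem 3

**Overview.** On an $a\times b$ block, the variance of $\Pi_Z(A)$ can be about $\rho(a+b)+1$. The extra unit matters when there are many small blocks. We remove it by shrinkage, and cross-validation chooses the amount of shrinkage together with the partition.

*The estimator.* Fix an integer $L\ge2$ and numbers $\delta\in(0,1/4)$ and $\eta>0$. Let $\gamma=1-1/L$, and choose an integer $w_0\ge1$ with $\sum_{w\ge w_0}e^{-\eta\sqrt w}\le\eta$.

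Assign each pair $i<j$ independently and uniformly to one of the folds $E_1,\dots,E_L$. Let $B_f$ be $A$ with the diagonal and the pairs in $E_f$ set to zero. A candidate on $E_f$ is specified by:

- a level $r\in\{1,1/2,\dots,1/n\}$;
- a matrix $Z\in\mathcal M_{n,K'}$ with $K'\le n$;
- a symmetric array $w_{kl}\in\{w_0,w_0+1,\dots\}\cup\{\infty\}$, equal to $\infty$ on the blocks where $B_f$ vanishes.

For $i\in\mathcal N_k$ and $j\in\mathcal N_l$, its entries and its weight are

$$q_{ij}=r\wedge\frac{(B_fZ)_{il}(B_fZ)_{jk}}{\gamma^2w_{kl}},\qquad \Delta=n\ln(eK')+\eta\|B_fZ\|_0+\eta\sum_{w_{kl}<\infty}\sqrt{w_{kl}} .$$

At most $\|B_fZ\|_0$ blocks of $B_f$ are nonzero. For fixed $(r,Z)$, the sum of $e^{-\Delta}$ over $w$ is therefore at most $(eK')^{-n}[(1+\eta)e^{-\eta}]^{\|B_fZ\|_0}\le(eK')^{-n}$. The sum over all candidates is at most $n^2e^{-n}\le1$.

On each fold, define $\check P$ by the rule of Lemma 5, applied to $(A_{ij})_{(i,j)\in E_f}$. Extend it symmetrically, with zero diagonal.

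*The oracle candidate.* Let $P\in\mathcal P$ and $1/n\le\rho\le1/w_0$. Take the true $Z$ and $r=1/\lfloor1/\rho\rfloor\in[\rho,2\rho]$.

Consider block $(k,l)$. Let $a$ and $b$ count the nonzero $\Lambda_{il}$, $i\in\mathcal N_k$, and the nonzero $\Lambda_{jk}$, $j\in\mathcal N_l$. The block is supported on an $a\times b$ rectangle. Let $x_i\le\rho b$ and $y_j\le\rho a$ be its row and column sums, $N$ its total sum, and $F$ its squared Frobenius norm. Then $P_{ij}=x_iy_j/N$. Put $\sigma=\rho(a+b)$. The values of $\sigma$ over all ordered pairs $(k,l)$ add up to at most $2\rho s$.

If $F\le\sigma$, take $w_{kl}=\infty$. The squared error on the block is then at most $\sigma$.

If $F>\sigma$, then $F\le\rho^2ab\le\sigma^2/4$ gives $\sigma>4$, and $N\ge F/\rho>\sigma/\rho$. Take the smallest integer $w_{kl}$ such that

$$\theta=N/w_{kl}\in[1-2/\sigma,\ 1-1/\sigma].$$

Such an integer exists, because the admissible interval for $w_{kl}$ has length at least $N/\sigma>1$. Also $w_0\le w_{kl}\le2N\le(a+b)^2$.

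Resetting $w_{kl}$ to $\infty$ where $B_f$ vanishes does not change the candidate. Since $\|B_fZ\|_0\le s$, its weight is at most $n\ln(eK)+3\eta s$.

*The risk of the oracle candidate.* Consider a block with $F>\sigma$ and a pair $i\ne j$ in it. Truncation at $r\ge\rho$ can only reduce the error, so we ignore it.

Given that the pair lies in $E_f$, the variables $U=(B_fZ)_{il}/\gamma$ and $W=(B_fZ)_{jk}/\gamma$ involve disjoint sets of pairs. They are therefore independent. They satisfy

$$x_i-2\rho\le\mathbb EU\le x_i,\qquad \operatorname{Var}U\le x_i/\gamma,$$

and likewise for $W$ and $y_j$. Hence $\operatorname{Var}(UW)\le\gamma^{-2}x_iy_j(1+x_i+y_j)$. Summed over the block, the variances of $UW/w_{kl}$ are at most

$$\gamma^{-2}\theta^2(1+\sigma)\le\gamma^{-2}(\sigma-1).$$

The bias vanishes off the supporting rectangle. On the rectangle, its absolute value is at most $(1-\theta)P_{ij}+2\rho(x_i+y_j)/N$. Its Frobenius norm is thus at most

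$$(1-\theta)\sqrt F+2\rho(\sqrt a+\sqrt b)\le1+\sqrt{8\rho\sigma}.$$

Since $\sigma>4$, the square of this is at most $1+11\sqrt\rho\,\sigma$. So every block contributes at most $(\gamma^{-2}+11\sqrt\rho)\sigma$ to the risk.

*Conclusion of (a).* Each pair lies in exactly one fold. Apply Lemma 5 conditionally on the folds and on $B_f$, sum over $f$, and use $1+\rho\ln n\le2\rho n$. This gives

$$(1-4\delta)\,\mathbb E\|\check P-P\|_F^2\le n\rho^2+2(\gamma^{-2}+11\sqrt\rho)\rho s+\frac{8L\rho}{\delta}\big[n\ln(eK)+3\eta s+n\big].$$

Choose $L$ large and $\delta$ small, then $\eta$ small, and finally $\rho_\varepsilon\le1/w_0$ small. This proves (a). The assumptions of (b) imply $\rho n\to\infty$, so the upper bound in (b) follows as well.

*The lower bound in (b).* We use the van Trees inequality (Gill and Levit, 1995) in the following form. Let $\xi$ have a smooth density on an interval, vanishing at the endpoints, with Fisher information $I_0$. Let the data come from a regular model whose Fisher information about $\xi$ is at most $I$. Then any estimator of an affine function of $\xi$ with slope $\beta$ has Bayes risk at least $\beta^2/(I+I_0)$.

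Let $K_1=\lfloor s/n\rfloor\le K$ and $g=\lfloor n/K_1\rfloor$. Then $K_1\to\infty$, $\rho g\to\infty$ and $gK_1^2=(1+o(1))s$. Take $K_1$ communities of size $g$ and leave the remaining nodes isolated. Put $\Lambda_{il}=\sqrt\rho\,\xi_{il}$, where the $\xi_{il}$ are independent with density

$$\frac2\zeta\sin^2\frac{\pi(1-x)}{\zeta},\qquad x\in[1-\zeta,1],\qquad \zeta=(\rho g)^{-1/3}.$$

Then $P\in\mathcal P$ and $I_0=4\pi^2/\zeta^2=o(\rho g)$.

For a $g\times g$ matrix $M$, let $\mu_i(M)$ be the mean of row $i$ minus the mean of all entries. Row effects and column effects are orthogonal, so

$$\|M\|_F^2\ge g\sum_i\mu_i(M)^2+g\sum_j\mu_j(M^T)^2. \tag{A.3}$$

Fix $k\ne l$ and $i\in\mathcal N_k$, and condition on all the $\xi$'s except $\xi_{il}$. Applied to block $(k,l)$ of $P$, the functional $\mu_i$ is affine in $\xi_{il}$, with slope at least $(1-1/g)(1-\zeta)\rho$. Only $g$ independent entries of $A$ depend on $\xi_{il}$, and their Fisher information is

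$$\sum_{j\in\mathcal N_l}\frac{(\rho\xi_{jk})^2}{P_{ij}(1-P_{ij})}\le\frac{g\rho}{(1-\zeta)(1-\rho)} .$$

So the Bayes risk for $\mu_i$ is at least $(1-o(1))\rho/g$, and the same holds for the columns. Applying (A.3) to the $K_1(K_1-1)$ off-diagonal blocks of $\bar P-P$ gives a Bayes risk of at least $(2-o(1))\rho gK_1^2=(2-o(1))\rho s$. ∎

### A.4 Proofs of Lemmas 1 and 2

**Proof of Lemma 1.** We first show that, for symmetric nonnegative $B$ and $B'$,

$$h^2(\Pi_Z(B),\Pi_Z(B'))\le2h^2(BZ,B'Z). \tag{A.4}$$

For one block of $B$ with total $N$, let $x$ and $y$ be the vectors of square roots of its row and column sums. Define $N',x',y'$ likewise for $B'$. Suppose $NN'>0$, and let $c_1,c_2\in[0,1]$ be the cosines of the angles between $x,x'$ and between $y,y'$. Since $c_1c_2\ge c_1+c_2-1$, the block contributes

$$N+N'-2\sqrt{NN'}\,c_1c_2\le2(N+N')-2\sqrt{NN'}(c_1+c_2)=\|x-x'\|^2+\|y-y'\|^2$$

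to the left side of (A.4). The same bound is trivial if $NN'=0$. Summing over the blocks gives (A.4).

By (A.4), (4) and $\Pi_Z(Q)=Q$,

$$h(\gamma^{-1}\Pi_Z(B),P_*)\le\sqrt2\,h(\gamma^{-1}BZ,QZ)+h(Q,P_*)\le2h(BZ,\gamma P_*Z)+3h(P_*,Q). \tag{A.5}$$

Next, let $\Sigma$ be a sum of independent Bernoulli variables with mean $\mu$, and let $W=(\sqrt\Sigma-\sqrt\mu)^2+\mathbf 1\{\Sigma>0\}$. We claim that

$$\mathbb Ee^{W/2}\le e^{2.5(1\wedge\mu)} .$$

If $\mu\le1$, this follows from $W\le2\Sigma+\mu$ and $\mathbb Ee^\Sigma\le e^{(e-1)\mu}$. If $\mu>1$, note that the Chernoff exponent of either tail at a point $x$ satisfies $x\ln(x/\mu)-x+\mu\ge(\sqrt x-\sqrt\mu)^2$. Hence $\mathbb P\{(\sqrt\Sigma-\sqrt\mu)^2\ge u\}\le2e^{-u}$, and $\mathbb Ee^{W/2}\le3\sqrt e<e^{2.5}$.

The quantity $Y=h^2(BZ,\gamma P_*Z)+\|BZ\|_0$ is a sum of such variables $W$, one for each entry of $BZ$. Each edge enters at most two of them. Lemma 3 gives $\mathbb Ee^{Y/4}\le\exp(1.25\,S(P_*,Z))$. So $Y\le5S(P_*,Z)+4t$ with probability at least $1-e^{-t}$. Squaring (A.5) completes the proof. ∎

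**Proof of Lemma 2.** *A single comparison.* Fix $q,q'$, and put $H=h^2(q,p)$ and $H'=h^2(q',p)$. In coordinate $i$, write

$$x=\sqrt{p_i},\qquad u=x-\sqrt{q_i},\qquad v=x-\sqrt{q_i'},\qquad z=\tfrac12\big(\sqrt{q_i}+\sqrt{q_i'}\big).$$

Let $\phi\in[-1,1]$ be the ratio appearing in $T$. Then $2\phi z=u-v$ and $x-z=(u+v)/2$. The $i$-th summand of $T$ has mean

$$\phi(x^2-z^2)=\frac{u^2-v^2}2+\phi\,\frac{(u+v)^2}4\ge\frac{u^2}4-\frac{uv}2-\frac{3v^2}4\ge\frac{u^2}8-\frac{5v^2}4 .$$

Also $|\phi|x\le|\phi|z+|x-z|=\max(|u|,|v|)$, so $\sum_i\phi_i^2p_i\le H+H'$. By (A.1),

$$\mathbb E\,e^{-T(q,q')/16}\le e^{(21H'-H)/256}.$$

*Selection.* Write $H_\alpha=h^2(q_\alpha,p)$. By Markov's inequality and the union bound, with probability at least $1-e^{-t}$,

$$T(q_\alpha,q_{\alpha_0})\ge\frac{H_\alpha-21H_{\alpha_0}}{16}-16(\Delta_\alpha+t)\qquad\text{for all }\alpha .$$

Since $T$ is antisymmetric, the criterion (5) at $\alpha_0$ is then at most $\frac{21}{16}H_{\alpha_0}+32\Delta_{\alpha_0}+16t$. Taking $\alpha'=\alpha_0$ shows that the criterion at $\hat\alpha$ is at least

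$$\tfrac1{16}(H_{\hat\alpha}-21H_{\alpha_0})+16(\Delta_{\hat\alpha}-\Delta_{\alpha_0}-t).$$

Therefore

$$H_{\hat\alpha}+256\Delta_{\hat\alpha}\le42H_{\alpha_0}+768\Delta_{\alpha_0}+512t. \tag{A.6}$$

*The cost of truncation.* Fix $\alpha$ and order the coordinates by decreasing $q_{\alpha,i}$. The sets $U_\alpha(\tau)$ are initial segments in this order. Since $\mathbb Ee^{p_i/2-X_i}\le1$, the partial products of $e^{p_i/2-X_i}$ form a nonnegative supermartingale started at one. By Ville's inequality, it reaches a level $\ell$ with probability at most $1/\ell$. Hence, with probability at least $1-e^{-t}$,

$$p(U)\le2X(U)+2(\Delta_\alpha+t)\qquad\text{for all }\alpha,\ \tau\text{ and }U=U_\alpha(\tau).$$

Take $q=q_{\hat\alpha}$ and $U=U_{\hat\alpha}(\tilde\tau)$. By (6), $p(U)\le q(U)/2+10\Delta_{\hat\alpha}+2t$. On the other hand, $\sqrt{q(U)}\le\sqrt{p(U)}+\sqrt{H_{\hat\alpha}}$ gives $q(U)\le\frac32p(U)+3H_{\hat\alpha}$. Combining the two,

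$$h^2(q\wedge\tilde\tau,q)\le q(U)\le12H_{\hat\alpha}+60\Delta_{\hat\alpha}+12t .$$

Truncation at one does not increase the distance to $p$. With (A.6), this proves the first claim.

*The size of $\tilde\tau$.* Fix $\alpha$ and let $U=U_\alpha(y\rho)$. Then $p(U)\le\rho|U|\le q_\alpha(U)/y$, and for $y\ge e^4$,

$$\mathbb E\,y^{X(U)}\le e^{(y-1)p(U)}\le e^{q_\alpha(U)}\le y^{q_\alpha(U)/4}.$$

So $\mathbb P\{X(U)>q_\alpha(U)/4+4\Delta_\alpha\}\le y^{-4\Delta_\alpha}$. If $\tilde\tau>y\rho$, this event occurs for $\alpha=\hat\alpha$. Summing over $\alpha$ and using $\sum_\alpha y^{-\Delta_\alpha}\le1$ proves the second claim. ∎

### A.5 Supplementary Lemmas

**Lemma 3** (Finner, 1992). *Let $F_1,F_2,\dots$ be finitely many nonnegative functions of a finite family of independent random variables. If each variable enters at most two of the functions, then $\mathbb E\prod_jF_j\le\prod_j(\mathbb EF_j^2)^{1/2}$.*

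The next statement is a version of Assouad's lemma.

**Lemma 4.** *Let $\varphi(x)=x$ or $\varphi(x)=\sqrt x$. Let $P_\omega$, $\omega\in\{0,1\}^M$, be symmetric matrices with entries in $[0,1/2]$, and let $G_1,\dots,G_M$ be disjoint sets of entries. Suppose that, whenever $\omega$ and $\omega'$ differ only in coordinate $a$,*

$$h^2(P_\omega,P_{\omega'})\le\frac12,\qquad \sum_{(i,j)\in G_a}\big[\varphi((P_\omega)_{ij})-\varphi((P_{\omega'})_{ij})\big]^2\ge\delta_a .$$

*Then every estimator satisfies $\max_\omega\mathbb E_\omega\|\varphi(\bar P)-\varphi(P_\omega)\|_F^2\ge\frac1{32}\sum_a\delta_a$.*

**Proof.** For $p,q\le1/2$, the Hellinger affinity of the two Bernoulli laws is at least $1-(\sqrt p-\sqrt q)^2$. So the laws of $A$ under neighbouring $\omega,\omega'$ have affinity at least $1/2$. By Le Cam's inequality (Tsybakov, 2009, Lemma 2.3), the total mass of their minimum is at least half the squared affinity, hence at least $1/8$.

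For every value of $\bar P$, its losses on $G_a$ against $P_\omega$ and $P_{\omega'}$ add up to at least $\delta_a/2$. The two expected losses on $G_a$ therefore average at least $\delta_a/32$. It remains to average over $\omega$ and sum over $a$. ∎

**Lemma 5.** *Let $X$ have independent Bernoulli coordinates with mean $p$, where $\max p\le\rho$, and let $0<\delta<1/4$. Let $\{q_\alpha\}$ be a countable family of vectors, where $q_\alpha$ has entries in $[0,r_\alpha]$ and $r_\alpha\in\{1,1/2,\dots,1/n\}$. Let $\sum_\alpha e^{-\Delta_\alpha}\le1$. If $\hat\alpha$ minimizes $\|X-q_\alpha\|^2+2r_\alpha\Delta_\alpha/\delta$, then, for every $\alpha_0$,*

$$(1-4\delta)\,\mathbb E\|q_{\hat\alpha}-p\|^2\le\|q_{\alpha_0}-p\|^2+\frac2\delta\big(r_{\alpha_0}\Delta_{\alpha_0}+1+\rho\ln n\big).$$

**Proof.** A minimizer exists, since only finitely many weights lie below any given bound. Write

$$q_\alpha-p=d_\alpha-(p-r_\alpha)_+,\qquad d_\alpha=q_\alpha-p\wedge r_\alpha .$$

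In each coordinate, with indices dropped, $|d|\le r$ and $pd^2\le r(q-p)^2$. The last inequality is clear if $p\le r$. If $p>r$, then $pd^2\le r|d|(|d|+p-r)\le r(p-q)^2$. Define

$$Y=\sup_\alpha\Big\{\frac\delta{r_\alpha}\langle X-p,d_\alpha\rangle-\frac{\delta^2}{r_\alpha}\|q_\alpha-p\|^2-\Delta_\alpha\Big\},$$

$$Y'=\max_r\Big\{\frac\delta\rho\langle p-X,(p-r)_+\rangle-\frac{\delta^2}\rho\|(p-r)_+\|^2\Big\}.$$

By (A.1), $\mathbb Ee^Y\le1$ and $\mathbb Ee^{Y'}\le n$. Hence $\mathbb EY_+\le1$ and $\mathbb EY'\le\ln n$. Since $\|(p-r_\alpha)_+\|\le\|q_\alpha-p\|$, for every $\alpha$,

$$\langle X-p,q_\alpha-p\rangle\le2\delta\|q_\alpha-p\|^2+(r_\alpha\Delta_\alpha+Y_++\rho Y')/\delta .$$

By the definition of $\hat\alpha$,

$$\|q_{\hat\alpha}-p\|^2\le\|q_{\alpha_0}-p\|^2+2\langle X-p,q_{\hat\alpha}-p\rangle-2\langle X-p,q_{\alpha_0}-p\rangle+\frac2\delta(r_{\alpha_0}\Delta_{\alpha_0}-r_{\hat\alpha}\Delta_{\hat\alpha}).$$

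Insert the previous bound and take expectations. ∎

**Proof of the claim in Example 1.** Here $A=P_*$, $\|A\|_F^2=nda$ and $\|A\|_{op}=da$. The criterion of NPR at $(Z,J,K)$ equals $\|A\|_F^2-\Gamma$ plus the penalty. In this expression, $\Gamma$ is the sum of the squared operator norms of the $K^2$ submatrices of $A$ selected by $Z$ and $J$. It is also the squared Frobenius norm of the fitted matrix. The row counts of these submatrices add up to $|J|$, and so do their column counts.

Two nodes from different true communities have at most $2a$ common neighbours. For a $u\times v$ submatrix $M$ of $A$, every row sum of $MM^T$ is therefore at most $av+2au$, and so is $\|M\|_{op}^2$. Together with $\Gamma\le nda$, this gives $\Gamma\le3ax$, where $x=|J|\wedge nd$.

Let $K>n^{1/4}$ and let $d$ be large. Since $x\ln(nKe/x)$ increases on $(0,nK]$, the first term of the penalty is at least

$$\beta_1x\ln(K/d)\ge\beta_1x\Big(\frac{d\ln2}4-\ln d\Big)\ge3ax .$$

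The criterion is then at least $\|A\|_F^2+\beta_2n\ln K$. A choice with $K=1$ and $|J|=2$ gives at most $\|A\|_F^2+O(\ln n)$, so the selected $K$ is at most $n^{1/4}$.

For such $K$, $\Gamma\le\sqrt n\,(da)^2=o(nda)$. The squared error is thus $(1+o(1))\,nda$, which is of order $n\ln^2n$. ∎

## References

Baraud, Y. (2011). Estimator selection with respect to Hellinger-type risks. *Probab. Theory Related Fields* 151, 353–401.

Baraud, Y. and Birgé, L. (2018). Rho-estimators revisited: General theory and applications. *Ann. Statist.* 46, 3767–3804.

Birgé, L. (2006). Model selection via testing: an alternative to (penalized) maximum likelihood estimators. *Ann. Inst. H. Poincaré Probab. Statist.* 42, 273–325.

Dreveton, M., Liu, E. S., Grossglauser, M. and Thiran, P. (2025). Optimal graph clustering without edge density signals. arXiv:2510.21669.

Finner, H. (1992). A generalization of Hölder's inequality and some probability inequalities. *Ann. Probab.* 20, 1893–1901.

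Gao, C., Lu, Y., Ma, Z. and Zhou, H. H. (2016). Optimal estimation and completion of matrices with biclustering structures. *J. Mach. Learn. Res.* 17.

Gao, C., Lu, Y. and Zhou, H. H. (2015). Rate-optimal graphon estimation. *Ann. Statist.* 43, 2624–2652.

Gill, R. D. and Levit, B. Y. (1995). Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli* 1, 59–79.

Klopp, O., Tsybakov, A. B. and Verzelen, N. (2017). Oracle inequalities for network models and sparse graphon estimation. *Ann. Statist.* 45, 316–354.

Koo, J., Tang, M. and Trosset, M. W. (2023). Popularity adjusted block models are generalized random dot product graphs. *J. Comput. Graph. Statist.* 32, 131–144.

Li, T., Levina, E. and Zhu, J. (2020). Network cross-validation by edge sampling. *Biometrika* 107, 257–276.

Noroozi, M., Pensky, M. and Rimal, R. (2021). Sparse popularity adjusted stochastic block model. *J. Mach. Learn. Res.* 22(193), 1–36.

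Noroozi, M., Rimal, R. and Pensky, M. (2021). Estimation and clustering in popularity adjusted block model. *J. R. Stat. Soc. Ser. B* 83, 293–317.

Sengupta, S. and Chen, Y. (2018). A block model for node popularity in networks with community structure. *J. R. Stat. Soc. Ser. B* 80, 365–386.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer.
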